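\documentclass[final]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\zsf}{\mathsf{z}}
\newcommand{\bsf}{\mathsf{b}}
\newcommand{\ozsf}{\bar{\mathsf{z}}}
\newcommand{\opsf}{\bar{\mathsf{p}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\jap}[1]{\langle #1\rangle}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\step}[1]{\par\noindent\framebox{#1}\ }
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Space-time fractional optimal control: order barriers for smooth data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear-quadratic optimal control of $\partial_t^\gamma+(-\Delta)^s$, with $s,\gamma\in(0,1)$, in dimension $n\geq2$ and under the constraints $0\leq\zsf\leq\bsf$. We construct a smooth desired state whose optimal control and adjoint state are at distance at least $cN^{-\rho}$ from every function with at most $N$ monotone pieces along lines. No choice of meshes and polynomial degrees can therefore converge superalgebraically for all smooth data. When the domain is a box, and assuming the nonuniform exponential time hypothesis, we obtain a barrier for arbitrary algorithms: computing the optimal cost within $\varepsilon$ requires a fixed power of $1/\varepsilon$ operations, however many derivatives of the desired state are bounded. The exponents are not explicit. The proofs show that the two nonlocal operators and the constraint together enable the optimality system to compose functions.
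\end{abstract}

\section{Introduction}
\label{sec:intro}

This work concerns the limits of numerical methods for a control problem whose state equation is nonlocal in both space and time. Let $\Omega\subset\R^n$, $n\geq2$, be a bounded and connected Lipschitz domain, let $Q=\Omega\times(0,T)$, and let $\calL=-\Delta$ with homogeneous Dirichlet conditions. Fix $s,\gamma\in(0,1)$ and constants $\mu,\bsf>0$. For a desired state $\usf_d$, the problem is to minimize
\begin{equation}
\label{eq:J}
J(\usf,\zsf)=\frac12\|\usf-\usf_d\|_{L^2(Q)}^2+\frac\mu2\|\zsf\|_{L^2(Q)}^2
\end{equation}
subject to the \emph{state equation}
\begin{equation}
\label{eq:state}
\partial_t^\gamma\usf+\calL^s\usf=\zsf\ \text{ in }Q,\qquad\usf(0)=0\ \text{ in }\Omega,
\end{equation}
and the \emph{control constraints}
\begin{equation}
\label{eq:cc}
0\leq\zsf\leq\bsf\quad\text{a.e. in }Q.
\end{equation}
Here $\partial_t^\gamma$ is the Caputo derivative and $\calL^s$ is the spectral power of $\calL$.

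Antil, Ot\'arola and Salgado \cite{AOS} introduced this problem, in greater generality, with the aim of solving it efficiently. They discretized it through the Caffarelli--Silvestre extension, and obtained rates of convergence for $\gamma=1$. For $s=1$ and $\gamma<1$, Jin, Li and Zhou \cite{JLZ} proved the rate $\tau^{\min\{1/2+\gamma-\epsilon,1\}}+h^2$ in terms of the time step and mesh size, and Wang, Li and Xie \cite{WLX} reached first order in time on graded meshes. Much more is possible for the state equation alone. Under analyticity assumptions, $hp$ methods converge exponentially for fractional diffusion \cite{BMNOSS} and for space-time fractional diffusion \cite{MR}.

The usual explanation for this gap is the kink of the control at the boundary of the active set. It suggests the remedy: recover the control from the adjoint state \cite{Hinze}, fit the mesh to the kink, and raise the polynomial degree. For elliptic boundary control with finitely many switching points, $hp$ refinement does give exponential convergence \cite{WW}. One is thus led to ask whether some method for \eqref{eq:J}--\eqref{eq:cc} converts smoothness of the data into arbitrarily high order.

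We give two negative answers. Let $\Sigma_N$ be the class of functions that have at most $N$ monotone pieces along segments parallel to the $x_1$-axis. It contains every function that is, at each time, a piecewise polynomial with $N$ local degrees of freedom on a mesh of convex cells. Theorem~\ref{th:approx} provides one smooth $\usf_d$ whose optimal control satisfies
\begin{equation}
\label{eq:main}
\inf_{Z\in\Sigma_N}\|\ozsf-Z\|_{L^1(Q)}\geq cN^{-\rho}\qquad\forall N\geq1,
\end{equation}
with $\rho=\rho(n,s,\gamma)<\infty$. The same holds for the adjoint state. This leaves open the use of other representations, or of methods that only compute a quantity of interest. Theorem~\ref{th:eth} addresses these when $\Omega$ is a box. Under the nonuniform exponential time hypothesis, there is $c>0$ such that, for no $r$, can the optimal cost be computed within $\varepsilon$ in time $\varepsilon^{-c}$ times a polynomial in the input length, for all polynomials $\usf_d$ in the unit ball of $C^r(\bar Q)$. Lack of information is not the reason, since $O(\varepsilon^{-(n+1)/r})$ coefficients determine such a $\usf_d$ within $\varepsilon$.

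Both results are worst case statements. The data are specially constructed, and we do not determine the best exponents. We make no claim for $n=1$, $s=1$ or $\gamma=1$.

The mechanism requires both nonlocalities. Through $\calL^s$, the behavior in time of a small piece of the control is felt throughout the same time slice. Through $\partial_t^\gamma$, its behavior in space is felt at the same place at other times. The remaining interactions between separated pieces are smooth, so that smooth data can cancel them. Time slices and time lines therefore act as wires, and the constraint supplies a nonlinear gate wherever two of them cross. We assemble these gates into a block that approximately composes two functions. Composition squares the number of oscillations, and the block loses only a fixed power of that number in amplitude. Upon iteration the exponents of the losses form a geometric series, which leads to \eqref{eq:main}.

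Several ingredients have precedents. That nonlocal diffusion carries irregularity in time to distant points was observed by Chang-Lara and D\'avila \cite{CLD}, and it limits the smoothness of free boundaries in nonlocal parabolic obstacle problems \cite{obstacle}. Creating oscillations by composition, and counting them to obtain lower bounds, is Telgarsky's argument for deep networks \cite{Telgarsky}. The idea of organizing a differential equation as a circuit appears in Tao's work \cite{Tao}. Hardness results for differential equations, such as \cite{KORZ,KSZ}, place the hard instance in succinctly described data and concern time polynomial in $\log(1/\varepsilon)$. Here the data are written out explicitly, and the lower bound is a power of $1/\varepsilon$.

The paper is organized as follows. Section~\ref{sec:prelim} reduces the optimality system to an integral equation, whose kernel is described in section~\ref{sec:kernel}. In section~\ref{sec:model} we design the composition block in a scale free model. Section~\ref{sec:real} shows that networks of such blocks are realized by exact optimal controls. The two lower bounds are proved in section~\ref{sec:lower}.

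\section{Notation and preliminaries}
\label{sec:prelim}

\subsection{Notation}
We set $\jap{\xi}=(1+|\xi|^2)^{1/2}$, $w_+=\max\{w,0\}$ and $\mathbb{H}^r(\Omega)=\mathrm{Dom}(\calL^{r/2})$. Points of $Q$ are written $\bx=(x,t)$. Exponents denoted by $C$, $c$ or $O(1)$ depend only on $n$, $s$ and $\gamma$, unless stated otherwise. The constants hidden in $\lesssim$ may also depend on $\Omega$, $T$ and $\mu$.

Space and time will play symmetric roles. We let $\xi\in\R^\nu$ denote either of them and $\zeta$ the other, and attach to $\xi$ the numbers
\begin{equation}
\label{eq:conv}
(\nu,\alpha)=(1,\gamma)\ \text{ for time},\qquad(\nu,\alpha)=(n,2s)\ \text{ for space},\qquad\beta=3\alpha<6.
\end{equation}

\subsection{The optimality system}
Let $\mathbf S:L^2(Q)\to L^2(Q)$ be the solution operator of \eqref{eq:state}. It is the convolution in time with Laplace transform $(\lambda^\gamma+\calL^s)^{-1}$. The problem is strictly convex, and its solution is characterized by
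\[
\ozsf=\min\{\bsf,(-\opsf/\mu)_+\},\qquad\opsf=\mathbf S^*(\mathbf S\ozsf-\usf_d),
\]
where $\mathbf S^*$ solves the backward equation with the right Caputo derivative $\partial_{T-t}^\gamma$; see \cite[\S3]{AOS}. Define
\[
K=\mu^{-1}\mathbf S^*\mathbf S,\qquad\mathcal Dg=\mu(\partial_{T-t}^\gamma+\calL^s)g.
\]
If $g\in C_0^\infty(Q)$, then $\mathbf S^*\mathcal Dg=\mu g$, and $\mathcal Dg\in C^\infty([0,T];\mathbb H^r(\Omega))$ for every $r$. If $\Omega$ is a box or has a smooth boundary, each norm $\|\mathcal Dg\|_{C^r(\bar Q)}$ is controlled by finitely many derivatives of $g$.

The kernel of $K$ is nonnegative, by \eqref{eq:sub} below. Hence, if $g\in C_0^\infty(Q)$, $g\leq\bsf$ and
\begin{equation}
\label{eq:fixed}
z=(g-Kz)_+,
\end{equation}
then $z\leq\bsf$. Consequently $z$ is the optimal control for $\usf_d=\mathcal Dg$, and $\opsf=-\mu(g-Kz)$. It thus suffices to study \eqref{eq:fixed}, which is positively homogeneous in $(g,z)$.

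\subsection{Riesz potentials modulo polynomials}
Let $E_\beta$ be the multiple of $|\xi|^{\beta-\nu}$, or of $|\xi|^{\beta-\nu}\log|\xi|$ if $\beta-\nu\in\{0,2,4\}$, whose Fourier transform equals $|\omega|^{-\beta}$ for $\omega\neq0$. The multiplier $I^\beta$ with symbol $|\omega|^{-\beta}$ acts on tempered distributions modulo polynomials, which form the dual of the Schwartz functions with vanishing moments. If $e$ is bounded with compact support, $E_\beta*e$ represents $I^\beta e$. If $e$ depends on one coordinate only, so does $I^\beta e$, and it is given by the one dimensional multiplier; this is seen by integrating the test functions over the other coordinates.

For an integer $D\geq0$ we use the seminorm
\[
[e]_D=\inf_{P\text{ polynomial}}\ \sup_\xi\ \jap{\xi}^{-D}|e(\xi)-P(\xi)|.
\]

\begin{lemma}[potentials of growing functions]
\label{le:riesz}
We have $[I^\beta e]_{D+6}\leq C_D[e]_D$.
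\end{lemma}
\begin{proof}
We may assume that $|e|\leq\jap{\xi}^D$. For $|\xi'|>1$ let $T(\xi,\xi')$ be the Taylor polynomial of degree $D+5$ of $\xi\mapsto E_\beta(\xi-\xi')$ at the origin, and let $T=0$ otherwise. Consider
\[
\int\big(E_\beta(\xi-\xi')-T(\xi,\xi')\big)e(\xi')\diff\xi'.
\]
Where $|\xi'|>2\jap{\xi}$, the integrand is $O(|\xi|^{D+6}|\xi'|^{\beta-\nu-6})$. On the complement we estimate each term separately. Since $\beta<6$, the integral is $O(\jap{\xi}^{D+6})$. It represents $I^\beta e$ when $e$ has compact support, and in general by dominated convergence.
\end{proof}

\section{The kernel of the optimality system}
\label{sec:kernel}

Fix closed cubes $Q_0\subset\operatorname{int}Q_1$ and $Q_1\subset Q$. For $d\in(0,\frac12)$, a function is \emph{$d$-smooth} if its derivatives of each order $r\geq0$ are bounded by $C_rd^{-C(r+1)}$.

\begin{theorem}[structure of the kernel]
\label{th:kernel}
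The kernel $K(\bx,\bx')$ is nonnegative. There is $\kappa=\kappa(n,s,\gamma)\in(0,1]$ such that, on $Q_1\times Q_1$, the following hold.
\begin{enumerate}
\item[(i)] $\int_UK(\bx,\bx')\diff\bx'\lesssim|U|^\kappa$ for every measurable $U\subset Q_1$.
\item[(ii)] $K$ is $d$-smooth where $|x-x'|\geq d$ and $|t-t'|\geq d$.
\item[(iii)] For either choice in \eqref{eq:conv}, and where $|\zeta-\zeta'|\geq d$,
\begin{equation}
\label{eq:expansion}
K=K^{\mathrm{reg}}+a(\zeta,\zeta')E_\beta(\xi-\xi')+O\big(d^{-C}|\xi-\xi'|^{\beta-\nu+\kappa}\big),
\end{equation}
with $K^{\mathrm{reg}}$ and $a$ $d$-smooth, and $a\gtrsim1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We proceed in five steps.

\step{1} \emph{Subordination.} For $\theta\in(0,1)$ let $\pi_r^\theta$ be the probability density on $(0,\infty)$ with Laplace transform $e^{-r\lambda^\theta}$, extended by zero; see \cite{SSV}. If $p^\Omega_\sigma$ is the Dirichlet heat kernel, then $e^{-r\calL^s}$ has the kernel $\mathcal P_r=\int_0^\infty\pi^s_r(\sigma)p_\sigma^\Omega\diff\sigma$. Taking Laplace transforms shows that $\mathbf S$ has the kernel $\int_0^\infty\pi_r^\gamma(t-t')\mathcal P_r(x,x')\diff r$. The semigroup property then gives
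\begin{equation}
\label{eq:sub}
\begin{aligned}
\mu K&=\int_0^\infty\mathcal P_r(x,x')\,\mathcal H_r(t,t')\,r\diff r,\\
\mathcal H_r(t,t')&=\int_0^1\!\!\int_{-\infty}^T\pi^\gamma_{\theta r}(\tau-t)\,\pi^\gamma_{(1-\theta)r}(\tau-t')\diff\tau\diff\theta.
\end{aligned}
\end{equation}
In particular $K\geq0$. Let $F_r(\xi,\xi')$ stand for either factor, and let $F_r^0(\xi-\xi')$ be its counterpart for $\Omega=\R^n$ or $T=\infty$. Then $0\leq F_r\leq F_r^0$, and $F_r^0$ is the probability density with Fourier transform
\begin{equation}
\label{eq:symbols}
e^{-r|\omega|^{2s}}\qquad\text{or}\qquad\int_0^1e^{-r(\theta(-i\omega)^\gamma+(1-\theta)(i\omega)^\gamma)}\diff\theta.
\end{equation}
Thus $F_r^0(\xi)=r^{-\nu/\alpha}\Phi(r^{-1/\alpha}\xi)$, where $\Phi$ has bounded derivatives of all orders.

\step{2} \emph{The model kernels.} The exponents in \eqref{eq:symbols} are homogeneous of degree $\alpha$, with real part at most $-cr|\omega|^\alpha$. Hence the Fourier transform of $\partial_r^j\partial_\xi^lF_r^0$ satisfies homogeneous symbol estimates of order $j\alpha+|l|$, uniformly in $r\geq0$. The usual dyadic decomposition \cite[Ch.~VI, \S4]{Stein} yields
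\begin{equation}
\label{eq:offdiag}
|\partial_r^j\partial_\xi^lF_r^0(\xi)|\leq C_{j,l}|\xi|^{-\nu-j\alpha-|l|},\qquad\xi\neq0,\ r\geq0,
\end{equation}
and $F_0^0$ vanishes off the origin. The same is true of $\pi_r^\theta$, with $(\nu,\alpha)=(1,\theta)$. Moreover, $\partial_r\pi^\theta_r(\sigma)|_{r=0}=c_\theta\sigma^{-1-\theta}$ for $\sigma>0$, where $c_\theta=\theta/\Gamma(1-\theta)$.

\step{3} \emph{The two factors.} The difference $\mathcal H_r^0-\mathcal H_r$ is an integral over $\tau>T$. By \eqref{eq:offdiag} for $\pi^\gamma_r$, all its derivatives in $(t,t')$ are $O(r^2)$ on $Q_1\times Q_1$. By the maximum principle and interior estimates, all derivatives in $(x,x')$ of $p_\sigma^{\R^n}-p_\sigma^\Omega$ are $O(\min\{\sigma^2,1\})$ there. By \eqref{eq:offdiag} for $\pi_r^s$, the difference $\mathcal P_r^0-\mathcal P_r$ is then a $C^2$ function of $r\in[0,1]$ with values in $C^\infty$, and it vanishes at $r=0$.

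Therefore $F_r-F_r^0$ is smooth uniformly in $r\leq1$. Taylor's formula in $r$ also gives
\begin{equation}
\label{eq:taylor}
F_r=r\,a_0+r^2G_r\qquad\text{where }|\xi-\xi'|\geq d,
\end{equation}
with $a_0$ and $G_r$ $d$-smooth uniformly in $r\leq1$. The coefficient $a_0$ equals
\[
c_s\int_0^\infty\sigma^{-1-s}p_\sigma^\Omega(x,x')\diff\sigma\qquad\text{or}\qquad\tfrac12c_\gamma|t-t'|^{-1-\gamma},
\]
so that $a_0\gtrsim1$.

\step{4} \emph{Proof of} (i) \emph{and} (ii). For $r\geq1$, the derivatives of $\mathcal P_r$ decay exponentially on compact sets, while those of $\mathcal H_r$ are $O(r^2)$. This range contributes a smooth function to \eqref{eq:sub}. For $r\leq1$ we have
\[
\int_U\mathcal P_r\mathcal H_r\diff\bx'\leq\min\{1,C|U|r^{-n/(2s)-1/\gamma}\}\lesssim|U|^\kappa r^{-1}
\]
if $\kappa$ is small. This proves (i). Applying \eqref{eq:taylor} to both factors proves (ii).

\step{5} \emph{Proof of} (iii). Up to a $d$-smooth function, $\mu K$ equals
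\[
a_0(\zeta,\zeta')\int_0^1r^2F_r^0(\xi-\xi')\diff r+\int_0^1r^3G_r(\zeta,\zeta')F_r^0(\xi-\xi')\diff r.
\]
From \eqref{eq:symbols} we compute $\int_0^\infty r^2\widehat F_r^0(\omega)\diff r=c'|\omega|^{-3\alpha}$, with $c'=2$ for space and $c'=2\cos(\pi\gamma/2)$ for time. The part $r>1$ decays rapidly as $|\omega|\to\infty$. The first integral is thus $c'E_\beta$ plus a smooth function, and we set $a=c'a_0/\mu$.

Decrease $\kappa$ so that $\kappa\leq\alpha$ and $e=\beta-\nu+\kappa$ is not an integer, for both choices in \eqref{eq:conv}. With $\lambda=r^{1/\alpha}$, the second integral has the form
\[
\int_0^1\tilde G_\lambda(\zeta,\zeta')\,\lambda^{e}\,\Phi\big((\xi-\xi')/\lambda\big)\frac{\diff\lambda}{\lambda},
\]
with $\tilde G_\lambda$ uniformly $d$-smooth. Let $T\Phi$ collect the Taylor terms of $\Phi$ of degree less than $e$. They contribute a $d$-smooth function. Since $|\Phi(\xi)|\lesssim|\xi|^{-\nu}$, the integral $\int_0^\infty\lambda^{e-1}|\Phi-T\Phi|(\xi/\lambda)\diff\lambda$ converges, and by scaling it is $O(|\xi|^e)$.
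\end{proof}

\section{A model network}
\label{sec:model}

In this section we keep only the singular term of \eqref{eq:expansion}, and work in rescaled variables $X\in\R^n$ for space and $Y\in\R$ for time. Throughout, $m$ is a large integer,
\[
\eta=m^{-4},\qquad m^6\leq L\leq2^{O(m)},
\]
and a quantity is \emph{moderate} if it is at most $L^{O(1)}$.

\subsection{Gates and blocks}

\begin{definition}[gate]
A gate $v$ has an input variable $\xi\in\{X,Y\}$, the other variable $\zeta$ being its output. It is specified by a polynomial $P_v(X,Y)$ and by weights $\lambda_{uv}>0$ attached to its parents $u$, whose output variable is $\xi$. Its field, profile and marginal are
\[
\Psi_v=-\sum_u\lambda_{uv}E_\beta*\mm_u,\qquad w_v=P_v+\Psi_v(\xi),\qquad\mm_v(\zeta)=\int(w_v)_+\diff\xi.
\]
The gate is admissible if $\deg P_v=O(1)$ and there is a moderate $M$ that bounds $\lambda_{uv}^{\pm1}$ and the coefficients of $P_v$, and for which
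\begin{equation}
\label{eq:adm}
w_v\leq M-M^{-1}\jap{X,Y}^8.
\end{equation}
\end{definition}

\begin{definition}[block]
A block is fed by sources. These are functions of $Y$, with moderate size and moderate radius of support, that play the role of marginals. The block has four layers of admissible gates. The gates of the fourth layer are called terminal, and have input $X$. The other gates are grouped into taps. A tap is a chain of three gates, with inputs $Y,X,Y$ and one parent each, that leads from one source to one terminal gate. A terminal gate without parents is a seed.
\end{definition}

We will choose $P_v$ in the following way. Suppose that $[\Psi_v-\psi]_D<\epsilon$, with $D\geq8$ even, and take a polynomial $P$ with $|\Psi_v-\psi-P|\leq\epsilon\jap{\xi}^D$. For a given polynomial $W$, the choice $P_v=W-P-2\epsilon\jap{X,Y}^D$ gives
\begin{equation}
\label{eq:profile}
w_v=W+\psi+r,\qquad-3\epsilon\jap{X,Y}^D\leq r\leq-\epsilon\jap{X,Y}^D.
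\end{equation}
If $\Psi_v$ and $\psi$ are bounded by moderate multiples of $\jap{\xi}^D$, then $P$ has degree at most $D$ and moderate coefficients.

\subsection{Linear operations}

\begin{lemma}[linear gate]
\label{le:linear}
For each even $D\geq8$ there is $D'$ such that the following holds for all large $R$. Assume that
\[
|\psi|\leq R\jap{\xi}^{D-1},\qquad[\Psi_v-\psi]_D<\epsilon:=R^{-D-n-2}.
\]
Let $c(\zeta)\in\R^\nu$ and $\varrho(\zeta)\in\R$ be affine, with $\varrho>0$ and $|c|+\varrho\leq5R$ for $|\zeta|\leq R$. Let $|\varphi|\leq R\jap{\zeta}^D$ and
\[
\varphi(\zeta)=\mathrm{const}+\int_{|\xi-c(\zeta)|<\varrho(\zeta)}\psi(\xi)\diff\xi\qquad\text{for }|\zeta|\leq R.
\]
Then $P_v$ can be chosen so that $[\mm_v-\varphi]_{D'}\leq1/R$. The gate is admissible if $R$, the numbers $\lambda_{uv}^{\pm1}$ and $\sup\jap{\xi}^{-D}|\Psi_v|$ are moderate.
\end{lemma}
\begin{proof}
Use \eqref{eq:profile} with $W=\Lambda W_0$, where
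\[
W_0=\varrho^2-|\xi-c|^2,\qquad B=R(R/\epsilon)^D,\qquad\Lambda=B^3R^{2n+4}.
\]
The function $e=\psi+r$ is at most $B$ everywhere, and $|e|\leq B$ if $|\xi|\leq6R$ and $|\zeta|\leq R$. Fix $|\zeta|\leq R$. The difference
\[
(\Lambda W_0+e)_+-\Lambda(W_0)_+-e\mathbf 1_{\{W_0>0\}}
\]
is bounded by $B$ and vanishes unless $|W_0|\leq B/\Lambda$. Its integral is thus $O(BR^n(B/\Lambda)^{1/2})=O(R^{-2})$. The integral of $r$ over $\{W_0>0\}$ is also $O(R^{-2})$. Finally, $\int(W_0)_+\diff\xi$ is a multiple of the polynomial $\varrho^{\nu+2}$. Hence $\mm_v-\varphi$ is within $O(R^{-2})$ of a polynomial for $|\zeta|\leq R$.

Globally we have $w_v\leq R^{C_D}-\frac\epsilon2\jap{X,Y}^D$, which gives \eqref{eq:adm}. It also shows that $\mm_v$, $\varphi$ and the polynomial just found are bounded by $(R\jap{\zeta})^{C_D}$, after enlarging $C_D$. For $|\zeta|>R$ this is at most $R^{-2}\jap{\zeta}^{D'}$ if $D'\geq2C_D+2$.
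\end{proof}

Let $\calJ$ be the one dimensional multiplier with symbol $(i\omega)^{-1}|\omega|^{-6\gamma-12s}$. Let $b$ be the convolution of two probability densities: the uniform one on $(-L^{-2},L^{-2})$, and that of the first coordinate of a uniform point in the $n$-dimensional ball of radius $L^{-2}$.

\begin{lemma}[tap]
\label{le:tap}
There is an even $D_*=D_*(n,s,\gamma)\geq8$ with the following property. Let $\mm$ be a source, let $j\in\{1,2\}$, and let $\tau,\lambda\in\R$ and $\epsilon>0$ be such that $|\tau|$, $|\lambda|^{\pm1}$ and $1/\epsilon$ are moderate. There is a tap whose contribution $\Psi$ to the field of its terminal gate satisfies
\[
\big[\Psi-\lambda\,\calJ(b*\mm)(X_j-\tau)\big]_{D_*}<\epsilon.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:linear} three times, with parameters $R_1,R_2,R_3$ and weights one. The first gate has $\psi=-E_{3\gamma}*\mm$ and integrates over $|Y-X_1|<L^{-2}$. The second integrates over $|X-Ye_1|<L^{-2}$. The third integrates over $-3R_3<Y<X_j-\tau$ if $\lambda>0$, and over $X_j-\tau<Y<3R_3$ if $\lambda<0$. For this gate we take $\varphi=\pm\int_0^{X_j-\tau}\psi$, with the sign of $\lambda$.

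Each $\varphi$ is a function of one coordinate. As the next $\psi$ we take a representative of $-I^\beta\varphi$, depending on the same coordinate, with the growth given by Lemma~\ref{le:riesz}. These functions are bounded by moderate multiples of fixed powers of $\jap{\cdot}$, independently of $R_1,R_2,R_3$. By Lemma~\ref{le:riesz}, an error $1/R_l$ in $[\cdot]_{D'}$ for one marginal produces an error $O(1/R_l)$ in $[\cdot]_{D'+6}$ for the next field. We may therefore fix the exponents $D$ from first to last, and then choose moderate $R_3$, $R_2$, $R_1$, in this order.

The composite operator consists of four potentials, two averages and one signed primitive. It equals $\pm c'L^{-2n-2}\calJ(b*\cdot)$, with $c'=c'(n)>0$. The weight $|\lambda|L^{2n+2}/c'$ on the last edge gives the result.
\end{proof}

\subsection{Inversion of the smoothing}
A tap smooths its source. We undo this by adding many taps.

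\begin{definition}[signal]
An $L$-signal is a function $f$ supported in $[-L,L]$ such that $|f|\leq10$, and $|f(Y)-f(Y')|\leq1/L$ whenever $|Y-Y'|\leq L^{-2}$. It is available if it is a sum of $m^{O(1)}$ terms $c\,\mm$, with $\mm$ a source and $|c|^{\pm1}$ moderate.
\end{definition}

We will also need the operator
\[
\mathcal W\phi(y)=|B^{n-1}|\int(y-X)_+^{(n-1)/2}\phi(X)\diff X,
\]
where $B^{n-1}$ is the unit ball of $\R^{n-1}$. Its symbol is a multiple of $(i\omega)^{-(n+1)/2}$.

\begin{lemma}[approximate inverse]
\label{le:inverse}
Let $\mathcal A$ be $\calJ$ or $\mathcal W\calJ$. There is a sum $\mathsf n$ of $m^{O(1)}$ real point masses, whose positions, masses and reciprocal masses are moderate, with the following properties. The potential $\calJ\mathsf n$ has a representative bounded by $L^{O(1)}\jap{Y}^{-n-2}$. The potential $\mathcal A\mathsf n$ has a representative $\Theta\in L^1(\R)$ such that, for every $L$-signal $f$, the function $\tilde f=\Theta*b*f$ satisfies
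\begin{equation}
\label{eq:tilde}
|\tilde f-f|\leq\eta,\qquad|\tilde f'|\leq CL,\qquad|Y\tilde f'(Y)|\leq CL^3.
\end{equation}
\end{lemma}
\begin{proof}
We discretize Calder\'on's reproducing formula \cite{Calderon}. For $\omega>0$ the symbol of $\mathcal A$ is $\sigma_0\omega^{-B}$, with $B>1$ and $\sigma_0\neq0$. Its kernel is a real combination of $Y_+^{B-1}$, $(-Y)_+^{B-1}$ and, for integer $B$, $Y^{B-1}\log|Y|$. Fix a large integer $l$, and let $\mathsf n^0$ be the real, finitely supported measure with Fourier transform
\[
(1-\cos\omega)^l(a_1+ia_2\sin\omega),\qquad a_1,a_2\in\R.
\]
It annihilates polynomials of degree less than $2l$. Its convolution $\Theta^0$ with the kernel is therefore locally absolutely continuous and, together with its derivative, is $O(|Y|^{-n-2})$ at infinity. The same holds for $\calJ\mathsf n^0$. Note that $\int\Theta^0=0$.

The integrals over $(0,\infty)$ of $(1-\cos\omega)^l\omega^{-B-1}$ and of $(1-\cos\omega)^l\omega^{-B-1}\sin\omega$ are both positive, the second by an integration by parts. We can thus choose $a_1,a_2$ so that $\int_0^\infty\widehat\Theta^0(\omega)\diff\omega/\omega=1$. Since this number is real, $\Theta^0$ has integral zero on each half line. With the notation $F_\tau=\tau^{-1}F(\cdot/\tau)$, it follows that
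\[
\Xi(Y)=\int_1^\infty\Theta^0_\tau(Y)\frac{\diff\tau}\tau=\frac1Y\int_0^Y\Theta^0
\]
is $O(\jap{Y}^{-n-2})$. Its Fourier transform at $\omega>0$ is $\int_\omega^\infty\widehat\Theta^0(\omega')\diff\omega'/\omega'$, so that $\int\Xi=1$. Now
\[
\int_{L^{-2}}^{L^2}\Theta_\tau^0\frac{\diff\tau}\tau=\Xi_{L^{-2}}-\Xi_{L^2},\qquad\|\tau\partial_\tau\Theta^0_\tau\|_{L^1}\leq C.
\]
Let $\Theta$ be a Riemann sum for this integral, uniform in $\log\tau$, with $L^1$ error at most $\eta/20$. It has $O(\eta^{-1}\log^2L)=m^{O(1)}$ terms. By homogeneity $\Theta$ represents $\mathcal A\mathsf n$, where $\mathsf n$ is a combination of dilates of $\mathsf n^0$ with the stated properties. Moreover $\|\Theta\|_{L^1}\leq C$ and $\|Y\Theta\|_{L^1}\leq CL^2$.

The function $b*f$ is $L$-Lipschitz, is supported in $[-2L,2L]$, and differs from $f$ by at most $2/L$. Convolution with $\Xi_{L^{-2}}$ changes it by $O(1/L)$, and its convolution with $\Xi_{L^2}$ is $O(1/L)$. This gives the first bound in \eqref{eq:tilde}. The other two follow from the bounds on $\Theta$.
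\end{proof}

By Lemma~\ref{le:tap}, with one tap for each point mass and each source, an available signal $f$ can be delivered to a terminal gate as the field $(\calJ\mathsf n*b*f)(X_j)$. The error in $[\cdot]_{D_*}$ can be made smaller than any fixed power of $1/L$. For $\mathcal A=\calJ$ this field is $\tilde f(X_j)$.

\subsection{Composition}
We say that a property of a block is \emph{stable} if, for some $q=O(1)$, it persists when the profiles of the terminal gates are perturbed by at most $L^{-q}\jap{X,Y}^8$.

\begin{theorem}[composition]
\label{th:comp}
There is $C_*=C_*(n,s,\gamma)\geq1$ such that the following holds with $L'=C_*L^2$. Let $f$ and $h$ be available $L$-signals. There are a block with $m^{O(1)}$ gates, two of them terminal, and a number $c>0$ such that $h\diamond f:=c(\mm_1-\mm_0)$ has the following stable properties.
\begin{enumerate}
\item[(i)] $|h\diamond f-h\circ\hat f|\leq2\eta$ on $\R$. Here $\hat f$ is continuous, does not depend on $h$, and satisfies $|\hat f-f|\leq2\eta$ on $[-4,4]$.
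\item[(ii)] $\mm_0$ and $\mm_1$ are supported in $[-L',L']$, and $h\diamond f$ varies by at most $1/(3L')$ on intervals of length $(L')^{-2}$.
\item[(iii)] $c^{\pm1}$, $\mm_0$ and $\mm_1$ are bounded by $L^{C}$, where $C$ does not depend on how $f$ and $h$ are represented by sources.
\end{enumerate}
\end{theorem}
\begin{proof}
\step{1} \emph{The gates.} Let $\tilde f$ be given by Lemma~\ref{le:inverse} for $\mathcal A=\calJ$. Let $\mathsf n$ and $\tilde h$ be given by that lemma for $\mathcal A=\mathcal W\calJ$, and set $\phi=\calJ\mathsf n*b*h$. Then $|\phi|\leq M_0\jap{\cdot}^{-n-2}$ with $M_0=L^{O(1)}$, and this bound uses only that $h$ is an $L$-signal. The functions $\mathcal W\phi$ and $\tilde h$ differ by a polynomial and tend to zero at $-\infty$. Hence $\mathcal W\phi=\tilde h$.

Set $R=M_0^2L^8$ and $\vartheta=1/(M_0R)$, and fix an even $D_0=O(1)$ with $R\leq L^{D_0}$. Write $U=(R^2(X_2-Y),X_3,\dots,X_n)\in\R^{n-1}$. By \eqref{eq:profile} there are terminal gates with the profiles
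\[
w_\theta=\tilde f(X_2)+\theta\vartheta\phi(X_1)-X_1-\frac{X_1^2}R-\Big(\frac YL\Big)^{D_0}-|U|^2+r_\theta,\qquad\theta=0,1.
\]
It is here that we use $n\geq2$. Below we only use that $-4\epsilon\jap{X,Y}^{D_*}\leq r_\theta\leq0$, which makes the conclusions stable. Let $w_\theta^0$, for $\theta\in[0,1]$, denote the same expression without $r_\theta$. Where $w_\theta^0>0$ we have
\begin{equation}
\label{eq:supp}
|X_1|\leq2R,\qquad|U|^2\leq R,\qquad|Y|\leq L^2.
\end{equation}
With $c=R^2/\vartheta$, this proves (iii) and the assertion on the supports. It also shows that omitting $r_\theta$ changes $c(\mm_1-\mm_0)$ by $O(c\,\epsilon R^{D_*+n})$. We choose $\epsilon$ so that this is at most $L^{-4}$.

\step{2} \emph{The marginals.} Set $\hat f(Y)=\tilde f(Y)-(Y/L)^{D_0}$, and let $y=\hat f(Y)\leq11$. Since $\mathrm dX=R^{-2}\diff X_1\diff U$, differentiation in $\theta$ gives
\[
c\int\big((w_1^0)_+-(w_0^0)_+\big)\diff X=\int\phi(X_1)\int_0^1\big|\{U:w_\theta^0>0\}\big|\diff\theta\diff X_1.
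\]
For $|U|^2\leq R$ we have $|\tilde f(X_2)-\tilde f(Y)|\leq CLR^{-3/2}\leq1/R$. The set $\{U:w_\theta^0>0\}$ therefore lies between the balls with squared radii $(y-X_1-(X_1^2+2)/R)_+$ and $(y-X_1+2/R)_+$. Its measure is
\[
|B^{n-1}|(y-X_1)_+^{(n-1)/2}+O\big(R^{-1/2}\jap{X_1}^{n/2}\big).
\]
The integral above thus equals $\mathcal W\phi(y)+O(M_0R^{-1/2})=\tilde h(y)+O(L^{-4})$. We conclude that
\begin{equation}
\label{eq:comp}
|h\diamond f-\tilde h\circ\hat f|\leq L^{-3},
\end{equation}
and (i) follows from \eqref{eq:tilde}.

\step{3} \emph{The oscillation.} We have $|\hat f'|\leq CL+C|\hat f|/L$. By the last two bounds in \eqref{eq:tilde}, $\tilde h\circ\hat f$ is $CL^2$-Lipschitz. Together with \eqref{eq:comp}, this proves (ii) for large $C_*$.
\end{proof}

\begin{remark}[uniformity]\rm
\label{rk:uniform}
Property (iii) allows the construction to be iterated. The outputs of a block serve as sources for the next one with the same exponents each time. Consequently, one bound $M=L^{O(1)}$ and one stability exponent $q$ serve for all blocks.
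\end{remark}

\begin{lemma}[seeds]
\label{le:seeds}
Let $F$ be $m$-Lipschitz, with $|F|\leq2$ and support in $[-5,5]$. A combination of the marginals of $m^{O(1)}$ seeds is within $2\eta$ of $F$, and is an available $L''$-signal for $L''=L$ and $L''=L'$. These properties are stable.
\end{lemma}
\begin{proof}
Let $\sigma=m^{-5}$. The seed with profile $1-(|X|^2+\sigma^{-2}(Y-y)^2)^4$ has marginal $\phi_0((Y-y)/\sigma)$, where $\phi_0\geq0$ is a fixed Lipschitz function supported in $[-1,1]$. Mollifying $F$ with this bump changes it by at most $\eta$. Replace the mollification by a Riemann sum with step $m^{-10}$, and discard the nodes where $|F|<m^{-5}$. The additional error is $O(m^{-5})$, and the sum is $Cm^5$-Lipschitz. For large $q$, the allowed perturbations change it by at most $L^{-3}$ and keep its support in $[-6,6]$.
\end{proof}

\section{Realization by optimal controls}
\label{sec:real}

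A \emph{circuit} consists of a layer of seeds, which we call block $0$, followed by blocks $k=1,2,\dots$. The terminal gates of each block provide the sources of the next. Block $k$ has the parameter $L=L_k$, where
\begin{equation}
\label{eq:Lk}
L_0=L_1=m^6,\qquad L_{k+1}=C_*L_k^2\quad(k\geq1).
\end{equation}
We assume that there are $m^{O(1)}$ gates, that $L_k\leq2^{O(m)}$, and that the gates of block $k$ are admissible with $M=M_k=L_k^{O(1)}$.

We cannot prescribe all blocks in advance, since small errors in the early blocks are amplified by the later ones. Instead, each block is designed from the marginals that its predecessors actually produce.

\subsection{Geometry and scales}
\label{sub:geometry}
Let $\mathcal Q\subset Q_0$ be a cube of side at least $m^{-2}$. A \emph{wire} is either a time slice $\{t=t_e\}$ or a time line $\{x=x_e\}$. We place each gate $v$ at the crossing $\bx_v=(x_v,t_v)$ of one wire of each kind. A wire is shared by gates that write on it and gates that read it, the former being exactly the parents of each of the latter. It is a time slice if the output variable of its writers is $Y$, and a time line otherwise. This is consistent with the definition of a block. The input wire of a seed has no writer.

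Choose the wires so that all crossings lie in the middle half of $\mathcal Q$, and distinct wires of the same kind are at distance at least $8d$, with $d=m^{-O(1)}\leq m^{-3}$. Two gates are \emph{aligned} if they share a wire; in particular, each gate is aligned with itself. Let $B_v$ be the ball with center $\bx_v$ and radius $d'=m^{-O(1)}\leq d$, to be fixed shortly. Choose $d'$-smooth cutoff functions with values in $[0,1]$ as follows:
\begin{itemize}
\item $\chi_v\in C_0^\infty(B_v)$ equals one on the concentric ball of radius $d'/2$;
\item $\chi_v^{\mathrm{far}}\in C_0^\infty(\operatorname{int}Q_1)$ is $d$-smooth, vanishes within distance $2d$ of the two wires of $v$, and equals one at the points of $Q_0$ at distance at least $4d$ from both.
\end{itemize}
Thus, on $B_v$, the function $\chi_u^{\mathrm{far}}$ is zero if $u$ is aligned with $v$, and one otherwise. Let $\calR$ be the operator with kernel
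\begin{equation}
\label{eq:R}
\sum_u\chi_u(\by)\Big(\chi_u^{\mathrm{far}}(\bx)K(\bx,\by)+\sum_{v\text{ child of }u}\chi_v(\bx)K^{\mathrm{reg}}(\bx,\by)\Big),
\end{equation}
where $K^{\mathrm{reg}}$ corresponds to the wire that joins $u$ and $v$. This is the part of $K$ that the data will cancel. By Theorem~\ref{th:kernel}, its derivatives of order $r$ are bounded by $C_rm^{C(r+1)}$. Its supremum has a bound $m^{O(1)}$ that does not depend on $d'$. We may therefore fix $d'$ so that
\begin{equation}
\label{eq:Rsmall}
\|\calR\|_{L^2(Q)\to L^2(Q)}\leq1/4.
\end{equation}

Each wire $e$ has a scale $\delta_e$. The local variables of $v$ are $X=(x-x_v)/\delta_e$ and $Y=(t-t_v)/\delta_{e'}$, where $e$ is its time line and $e'$ its time slice. Each gate also has an amplitude $A_v>0$. Suppose that $u$ reads a variable of dimension $\nu'$ from the wire $e'$, and that $v$ reads $u$ through $e$. We require
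\begin{equation}
\label{eq:match}
\lambda_{uv}A_v=a(\zeta_v,\zeta_u)\,\delta_{e'}^{\nu'}\,\delta_e^{\beta}\,A_u,
\end{equation}
with $a$, $\zeta$ and $\beta$ as in \eqref{eq:expansion} for the input variable of $v$.

To satisfy \eqref{eq:match}, let $\delta_k=L_k^{-C_1}$ with $C_1$ large. Give the scale $\delta_k$ to all wires introduced in block $k$, except for the time slice that joins the second and third gates of each tap. Give all terminal gates of block $k$ the amplitude $A^{(k)}$, where
\[
A^{(0)}=1,\qquad A^{(k)}=A^{(k-1)}(\delta_{k-1}\delta_k)^{n+1+3\gamma}\delta_k^{12s}.
\]
The four relations \eqref{eq:match} along a tap then determine its three amplitudes and the remaining scale. That scale equals $\delta_k(\prod\lambda/\prod a)^{1/(1+3\gamma)}$, which is within a moderate factor of $\delta_k$. The amplitudes in one layer are within a moderate factor of each other. The exponents in these factors do not depend on $C_1$.

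Let $U_v$ be the set $|(X,Y)|\leq M_k$. For large $C_1$ we have $\chi_v=1$ on $U_v$. Finally, define the polynomial $p_v(\bx)=A_vP_v(X,Y)$. If $E_\beta=c_\beta|\xi|^{\beta-\nu}\log|\xi|$ on the input wire $e$ of $v$, we add to $p_v$ the polynomial
\[
A_vc_\beta\log\delta_e\sum_u\lambda_{uv}|\cdot|^{\beta-\nu}*\mm_u,
\]
which accounts for the lack of homogeneity of the logarithm.

\subsection{The reduced system}
For $z=\sum_uz_u$, with $z_u$ supported in $U_u$, define
\[
\tilde Kz=\sum_{u\text{ aligned with }v}Kz_u-\sum_{u\text{ parent of }v}K^{\mathrm{reg}}z_u\qquad\text{on }B_v.
\]
By Theorem~\ref{th:kernel},
\begin{equation}
\label{eq:contraction}
\|\tilde Kz\|_{L^\infty}\leq m^{O(1)}\sum_u|U_u|^\kappa\|z_u\|_{L^\infty}\leq\tfrac12\|z\|_{L^\infty}
\end{equation}
for large $C_1$. Number the layers of the circuit consecutively. By the contraction principle, there is a unique bounded $z^j$ with
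\begin{equation}
\label{eq:reduced}
z^j=(p_v-\tilde Kz^j)_+\ \text{ on }U_v\text{ for $v$ in the first $j$ layers},\qquad z^j=0\ \text{ elsewhere}.
\end{equation}
It depends only on these layers. If layer $j$ is terminal, we take as sources for the next block the marginals of $z^j_v/A_v$, in local variables, for $v$ in that layer.

\begin{theorem}[realization]
\label{th:real}
Given $q=O(1)$, there is $C_1=O(1)$ such that the following hold for large $m$.
\begin{enumerate}
\item[(i)] If $v$ belongs to block $k$ and to the first $j$ layers, then $z^j=A_v(\tilde w_v)_+$ on $B_v$, where $\tilde w_v=(p_v-\tilde Kz^j)/A_v$ satisfies
\[
|\tilde w_v-w_v|\leq L_k^{-q}\jap{X,Y}^8.
\]
\item[(ii)] Let $z$ solve \eqref{eq:reduced} for the whole circuit, and set
\[
g_0=\sum_v\chi_vp_v,\qquad g=g_0+\calR z.
\]
Then $z=(g-Kz)_+$ in $Q$. Moreover, $g=Kz$ at the points of $Q_0$ at distance at least $4d$ from all wires.
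\end{enumerate}
\end{theorem}
\begin{proof}
When treating block $k$, we write $\ee$ for quantities bounded by $L_k^{C-cC_1}$, with $C$ and $c>0$ independent of $C_1$ and $k$. The scales of its gates and the measures $|U_v|$ are of this size. If $\mathsf A_j$ is the largest amplitude in layer $j$, then \eqref{eq:match} gives $\mathsf A_{j+1}\leq\mathsf A_j/2$.

\step{1} \emph{Transmission.} Let $v$ be in layer $j$. The only gates of earlier layers aligned with $v$ are its parents. Let $\mm_u^*$ be their marginals in $z^{j-1}$, and assume that $|\mm_u^*-\mm_u|\leq\ee$. In the first layer of a block we have $\mm_u^*=\mm_u$, by the choice of the sources.

Insert \eqref{eq:expansion} into $\tilde Kz^{j-1}$, pass to local variables and use \eqref{eq:match}. Relative to $A_v$, the remainder in \eqref{eq:expansion} contributes at most $L_k^C\delta_e^\kappa\jap{\xi}^7$, where $e$ is the input wire of $v$. Replacing $a$ by $a(\zeta_v,\zeta_u)$ costs at most $\ee\jap{\zeta}\jap{\xi}^6$. What remains is the model field, with $\mm_u^*$ in place of $\mm_u$, and the logarithmic term that was added to $p_v$. Hence
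\begin{equation}
\label{eq:trans}
\big|(p_v-\tilde Kz^{j-1})/A_v-w_v\big|\leq\ee\jap{X,Y}^8\qquad\text{on }B_v.
\end{equation}

\step{2} \emph{Feedback.} Let $z^\circ=(p_v-\tilde Kz^{j-1})_+$ on $U_v$ for $v$ in layer $j$, and $z^\circ=0$ elsewhere. By \eqref{eq:adm} and \eqref{eq:trans}, $z^\circ\leq M_k\mathsf A_j$. The first bound in \eqref{eq:contraction} then gives $|\tilde Kz^\circ|\leq\ee\mathsf A_j$. Thus $z^{j-1}+z^\circ$ solves \eqref{eq:reduced} up to a residual of this size, and the contraction property yields
\begin{equation}
\label{eq:feedback}
|z^j-z^{j-1}-z^\circ|\leq\ee\mathsf A_j,\qquad|\tilde K(z^j-z^{j-1})|\leq\ee\mathsf A_j.
\end{equation}
Since $\mathsf A_j/A_v$ is moderate, the marginal of $v$ in $z^j$ is within $\ee$ of $\mm_v$. This is the assumption of Step 1 for the next layer. It is passed on at most three times before a new block begins, so the exponents in $\ee$ stay uniform.

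Now sum the second bound in \eqref{eq:feedback} over layer $j$ and any number of the following layers. The sum is at most $\ee\mathsf A_j$, because the amplitudes decrease geometrically and $L_k$ does not decrease. With \eqref{eq:trans}, this proves the estimate in (i). For large $C_1$, \eqref{eq:adm} implies that $\tilde w_v<0$ on $B_v\setminus U_v$, which completes (i).

\step{3} \emph{The full equation.} Outside the balls $B_v$ we have
\[
g-Kz=-\sum_u(1-\chi_u^{\mathrm{far}})Kz_u\leq0,
\]
with equality where all $\chi_u^{\mathrm{far}}$ equal one. On $B_v$,
\[
g-Kz=\chi_vA_v\tilde w_v-(1-\chi_v)\sum_{u\text{ aligned with }v}Kz_u.
\]
This equals $A_v\tilde w_v$ on $U_v$, and is nonpositive on $B_v\setminus U_v$. Assertion (ii) follows.
\end{proof}

By (i) and Remark~\ref{rk:uniform}, the stable properties of section~\ref{sec:model} hold for the actual sources. The next block can therefore always be designed.

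\begin{remark}[size of the data]\rm
\label{rk:size}
By \eqref{eq:Lk}, $\sum_k\log L_k=O(m)$. All scales and amplitudes, and their reciprocals, are thus at most $2^{O(m)}$. So are $z$ and the coefficients of the $p_v$. By homogeneity we may multiply $z$, $g$, $p_v$ and $A_v$ by a common factor $2^{-Cm}$, and we do so from now on. Since the $p_v$ have bounded degree, we obtain
\begin{equation}
\label{eq:size}
\|g_0\|_{C^r}+\|g\|_{C^r}\leq C_rm^{C(r+1)}2^{-m}\quad\forall r,\qquad A_v,\ \delta_e\geq2^{-O(m)}.
\end{equation}
The exponent in the lower bound does not depend on $r$.
\end{remark}

\section{The lower bounds}
\label{sec:lower}

\subsection{A circuit with exponentially many oscillations}

\begin{proposition}[doubling]
\label{pr:doubling}
Let $m=i2^i$ with $i$ large. There is a circuit, with blocks $0,\dots,i$ and $m^{O(1)}$ gates, that makes available $L_{i+1}$-signals $f,b_1,\dots,b_m$ with the following property. For every $\sigma\in\{\pm1\}^m$ there is a closed interval $I_\sigma\subset[0,1]$ on which $|b_j-\sigma_j|\leq\frac1{20}$ for all $j$, and on which $f$ takes a value at most $-1+\frac1{20}$ and a value at least $2-\frac1{20}$.
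\end{proposition}
\begin{proof}
We show that after block $k$ the assertion holds with $i2^k$ signals $b_j$, and with $\frac1{20}$ replaced by $6(k+1)\eta$.

For $k=0$, take $2^i$ equally spaced intervals of length $2^{-i-1}$. The required values are taken exactly by piecewise linear functions with slopes at most $6\cdot2^i\leq m$, to which we apply Lemma~\ref{le:seeds}. In every block we also include seeds for a signal $\iota$ that approximates a fixed $1$-Lipschitz function equal to $Y$ on $[-2,2]$.

In the next block, use Theorem~\ref{th:comp} to form the signals
\[
f\diamond f,\qquad\iota\diamond b_j,\qquad b_j\diamond f\qquad(1\leq j\leq i2^k).
\]
The function $\hat f$ is continuous and $\hat f(I_\sigma)\supset[0,1]$. For each $\sigma'$ there is thus a closed interval $I_{\sigma\sigma'}\subset I_\sigma$ with $\hat f(I_{\sigma\sigma'})=I_{\sigma'}$. On it, $\iota\diamond b_j$ is close to $\sigma_j$, $b_j\diamond f$ is close to $\sigma'_j$, and $f\diamond f$ takes values close to those of $f$ on $I_{\sigma'}$. The errors grow by at most $6\eta$, and all signals remain bounded by $3$.

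Finally, $L_{i+4}\leq(C_*m^6)^{2^{i+3}}=2^{O(m)}$. The assumptions of section~\ref{sec:real} hold, with room for three more blocks.
\end{proof}

The intervals $I_\sigma$ are pairwise disjoint. To make use of them we end the circuit with a \emph{readout gate}. Given $m^{O(1)}$ available signals $h_l$ and a moderate constant $c_0$, this is a terminal gate with profile
\begin{equation}
\label{eq:readout}
w=c_0+\sum_l\tilde h_l(X_1)-\tfrac1{16}(|X|^2+Y^2)+r.
\end{equation}
It exists by Lemmas~\ref{le:tap} and \ref{le:inverse} and by \eqref{eq:profile}, with $\epsilon=1/L$. By Theorem~\ref{th:real}, its actual profile $\tilde w$ has the same form, with $-4L^{-1}\jap{X,Y}^{D_*}\leq r\leq0$.

\subsection{A barrier for adaptive approximation}
Let $\Sigma_N$ be the set of measurable $Z:Q\to\R$ with the following property. For almost every $(x_2,\dots,x_n,t)$, each segment in $\Omega$ of the corresponding line parallel to the $x_1$-axis splits into at most $N$ intervals, in whose interiors $Z$ is monotone.

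\begin{theorem}[approximation barrier]
\label{th:approx}
Let $n\geq2$ and $s,\gamma\in(0,1)$. There is $\rho=\rho(n,s,\gamma)<\infty$ with the following property. For every bounded, connected Lipschitz domain $\Omega$ and all $T,\mu,\bsf>0$, there are $c>0$ and a desired state
\[
\usf_d\in\bigcap_{r\geq0}C^\infty([0,T];\mathbb H^r(\Omega))
\]
for which the optimal control and adjoint state of \eqref{eq:J}--\eqref{eq:cc} satisfy
\[
\inf_{Z\in\Sigma_N}\|\ozsf-Z\|_{L^1(Q)}\geq cN^{-\rho},\qquad\inf_{Z\in\Sigma_N}\|\opsf-Z\|_{L^1(Q)}\geq cN^{-\rho}
\]
for all $N\geq1$. If $\Omega$ is a box or has a smooth boundary, then $\usf_d\in C^\infty(\bar Q)$.
\end{theorem}
\begin{proof}
\step{1} \emph{One circuit.} Complete the circuit of Proposition~\ref{pr:doubling} with a readout gate for $f$, with $c_0=5$ and amplitude $A$. On the set
\[
G=\{0\leq X_1\leq1,\ X_2^2+\dots+X_n^2+Y^2\leq1\}
\]
we have $|z/A-5-\tilde f(X_1)|\leq1/4$, and in particular $z>0$. Since $\tilde f$ is $CL$-Lipschitz, there is $\ell\simeq1/L$ with the following properties. Each $I_\sigma$ has length at least $\ell$. It contains a point within distance $\ell$ of which $\tilde f\geq7/4$, and a point within distance $\ell$ of which $\tilde f\leq-3/4$.

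Let $Z\in\Sigma_N$ with $7N\leq2^m$. On almost every segment of $G$ in the direction $X_1$, some interval of monotonicity of $Z$ contains five consecutive intervals $I_\sigma$. In the middle three choose points $y_1<y_2<y_3$ of the first, second and first kind, respectively. For each $|y|\leq\ell$, monotonicity forces $|z-Z|\geq A$ at one of the points $y_j+y$. Integrating, and using \eqref{eq:size}, we get
\begin{equation}
\label{eq:one}
\|z-Z\|_{L^1(G)}\geq2^{-Cm},
\end{equation}
where the norm is taken in the original variables.

\step{2} \emph{Superposition.} Choose cubes $\mathcal Q_i\subset Q_0$ of side comparable to $2^{-i}$. We require the projections of $\mathcal Q_i$ on the $x_1$-axis and on the $t$-axis to be at distance $\gtrsim2^{-i}$ from those of the other cubes. For each $i\geq i_0$, place in $\mathcal Q_i$ the circuit with $m=m_i=i2^i$, and call the resulting pair $(g^{(i)},z^{(i)})$.

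By \eqref{eq:size}, $g=\sum_ig^{(i)}$ converges in every $C^r$ norm. It is supported in $Q_1$, and $g\leq\bsf$ if $i_0$ is large. By Theorem~\ref{th:real}(ii), $g^{(i)}-Kz^{(i)}$ is nonpositive outside $\mathcal Q_i$ and vanishes on the other cubes. Hence $z=\sum_iz^{(i)}$ solves \eqref{eq:fixed}, and is the optimal control for $\usf_d=\mathcal Dg$.

Given $N$, apply \eqref{eq:one} to the first $i\geq i_0$ with $2^{m_i}\geq7N$. Since $m_{i+1}\leq3m_i$, we have $2^{m_i}\lesssim N^3$. This proves the bound for $\ozsf$. The bound for $\opsf$ follows, because $\opsf=-\mu\ozsf$ on $G$.
\end{proof}

\begin{remark}[methods covered]\rm
A piecewise polynomial on convex cells, with degrees $p_1,p_2,\dots$, belongs to $\Sigma_N$ for $N=\sum_j(p_j+1)$. The cells may be arbitrarily anisotropic, and the mesh may change at every instant. The class $\Sigma_N$ is invariant under monotone maps, so it contains the controls obtained from such functions by the projection formula. Rational functions, and cells bounded by algebraic surfaces, are covered with $N$ polynomial in the number of pieces and in the degrees.
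\end{remark}

\begin{remark}[role of the constraint]\rm
Without \eqref{eq:cc}, the optimal control is $\mu^{-1}(I+K)^{-1}\mathbf S^*\usf_d$. This operator commutes with $\calL$. For the same $\usf_d$, the unconstrained control thus lies in $L^2(0,T;\mathbb H^r(\Omega))$ for every $r$. On a box, polynomials of degree $N$ in $x_1$ approximate it faster than any power of $N$.
\end{remark}

\subsection{A barrier for all algorithms}
We use the nonuniform version of the exponential time hypothesis of Impagliazzo and Paturi \cite{IP}:
\begin{quote}
(H) There is $c_{\mathrm H}>0$ such that the satisfiability of $3$-CNF formulas in $m$ variables cannot be decided by Boolean circuits of size $O(2^{c_{\mathrm H}m})$.
\end{quote}

\begin{theorem}[complexity barrier]
\label{th:eth}
Assume {\rm(H)}. Let $n\geq2$, $s,\gamma\in(0,1)$ and $T,\mu,\bsf>0$, and let $\Omega$ be a box. There is $c=c(n,s,\gamma,c_{\mathrm H})>0$ such that, for all integers $r,k\geq1$, no algorithm does the following. Given $\varepsilon=2^{-j}$, $j\in\mathbb N$, and a polynomial $\usf_d$ with rational coefficients and $\|\usf_d\|_{C^r(\bar Q)}\leq1$, it returns the optimal cost of \eqref{eq:J}--\eqref{eq:cc} within $\varepsilon$, in time $O(S^k\varepsilon^{-c})$. Here $S$ is the bit length of the list of all coefficients of $\usf_d$ up to its degree.
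\end{theorem}
\begin{proof}
We use such an algorithm to decide satisfiability. By adding unused variables, which at most triples their number, we may assume that $m=i2^i$.

\step{1} \emph{Encoding a formula.} Fix a Lipschitz function $F$ with values in $[0,1]$, supported in $[\frac14,5]$ and equal to one on $[\frac12,4]$. Let $h$ denote, in any block, a signal made of seeds that is within $2\eta$ of $F$. Append two blocks to the circuit of Proposition~\ref{pr:doubling}. The first forms the signals $h\diamond(\pm b_j)$, one for each literal. The second forms, for each of the $O(m^3)$ possible clauses $\mathsf c$, the signal $h_{\mathsf c}=h\diamond f_{\mathsf c}$, where $f_{\mathsf c}$ is the sum of the signals of its three literals. This sum is a signal by Theorem~\ref{th:comp}(i) and (ii).

We have $h_{\mathsf c}\leq1+C\eta$ everywhere, and $h_{\mathsf c}\geq1-C\eta$ on $I_\sigma$ if $\sigma$ satisfies $\mathsf c$. If $|Y|\leq4$ and the signs of the $b_j(Y)$ violate $\mathsf c$, with zero counted as positive, then $h_{\mathsf c}(Y)\leq C\eta$.

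Regard a formula $\mathsf F$ as a set of clauses. End the circuit with the readout gate $v_*$ for the signals $h_{\mathsf c}$, $\mathsf c\in\mathsf F$, with $c_0=\frac12-\#\mathsf F$. If $\mathsf F$ is unsatisfiable, its actual profile is negative everywhere: for $|X_1|\leq4$ because some clause is violated, and for $|X_1|>4$ because of the quadratic term in \eqref{eq:readout}. If $\mathsf F$ is satisfiable, the profile exceeds $1/4$ on a ball of radius $L^{-C}$. By \eqref{eq:size},
\begin{equation}
\label{eq:gap}
(z,\chi_{v_*})=0\ \text{ in the first case},\qquad(z,\chi_{v_*})\geq2^{-C_2m}\ \text{ in the second},
\end{equation}
where $C_2=O(1)$ and $(\cdot,\cdot)$ is the product of $L^2(Q)$.

Choose the wires, the scales, the normalization and the taps of the last block once, for the set of all clauses. The circuit for $\mathsf F$ is then obtained by omitting taps. The polynomial $P$ used in \eqref{eq:profile} for $v_*$ can be taken as a sum of one polynomial for each clause. Consequently $g_0$ and $\calR$ each consist of a term that depends only on $m$, plus one term for each $\mathsf c\in\mathsf F$ that depends only on $m$ and $\mathsf c$.

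\step{2} \emph{Determining the data.} The function $g=g_0+\calR z$ depends on the unknown $z$, so we compute it by iteration. For $g\in L^2(Q)$ let $\mathsf Z(g)$ solve \eqref{eq:fixed}. Equivalently, it is the minimizer in
\[
V(g)=\min_{z\geq0}\ \tfrac12\|z\|_{L^2(Q)}^2+\tfrac12(Kz,z)-(g,z).
\]
The map $\mathsf Z$ is $1$-Lipschitz and $\nabla V=-\mathsf Z$. Hence, for $\epsilon>0$,
\begin{equation}
\label{eq:moment}
\Big|\frac{V(g)-V(g+\epsilon\phi)}\epsilon-(\mathsf Z(g),\phi)\Big|\leq\frac\epsilon2\|\phi\|_{L^2(Q)}^2.
\end{equation}
By \eqref{eq:Rsmall}, the map $g\mapsto g_0+\calR\mathsf Z(g)$ contracts by the factor $1/4$. Its fixed point is the required $g$, by Theorem~\ref{th:real}(ii).

Set $\epsilon=2^{-(C_2+1)m}$. The terms of $g_0$ and of the kernel of $\calR$, as well as $\chi_{v_*}$, have derivatives of each order $l$ bounded by $C_lm^{C(l+1)}$. Expand them in Fourier series and multiply by a fixed cutoff. This yields $2^{o(m)}$ functions $\phi_j\in C_0^\infty(Q)$, with each $C^l$ norm at most $2^{o(m)}$, such that these objects are within $\epsilon$ of the span of the $\phi_j$ or of the $\phi_j\otimes\phi_{j'}$. Their coefficients, rounded to $O(m)$ bits, do not depend on $\mathsf F$ and can be built into a Boolean circuit.

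Run the iteration in the span of the $\phi_j$. Obtain the moments $(\mathsf Z(g),\phi_j)$ from \eqref{eq:moment}, using values of $V$ with error $O(\epsilon^2)$. Each step then has error $2^{o(m)}\epsilon$, and all coefficients are at most $2^{o(m)}$. After $O(m)$ steps we know $(z,\chi_{v_*})$ within $2^{o(m)}\epsilon$, which decides \eqref{eq:gap}. In all we need $2^{o(m)}$ values of $V$.

\step{3} \emph{Evaluating $V$.} For each argument $g$ that occurs, put $\usf_d=2^{-m}\mathcal Dg$. For large $m$ we have $2^{-m}g\leq\bsf$ and $\|\usf_d\|_{C^r(\bar Q)}\leq1/2$. By homogeneity, the optimal cost for $\usf_d$ is
\[
\mu4^{-m}V(g)+\tfrac12\|\usf_d\|_{L^2(Q)}^2.
\]
It thus suffices to compute it within $O(\varepsilon)$, where $\varepsilon=4^{-m}\epsilon^2$; we may take $C_2$ to be an integer.

By Jackson's theorem, each $\mathcal D\phi_j$ is within $\varepsilon$, in $C^r(\bar Q)$, of a rational polynomial of degree and bit length $2^{o(m)}$. We build these polynomials into the Boolean circuit, together with approximations of $1/\mu$ and of the Gram matrix of the $\mathcal D\phi_j$. The optimal cost is a Lipschitz function of $\usf_d$ on bounded subsets of $L^2(Q)$. One call to the algorithm, with $S=2^{o(m)}$, therefore gives $V(g)$ to the required accuracy.

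A computation of length $\mathsf T$ is simulated by a Boolean circuit of size $O(\mathsf T^2)$. We have thus decided satisfiability with size $2^{o(m)}\varepsilon^{-2c}=2^{4c(C_2+2)m+o(m)}$. Only the term $o(m)$ depends on $r$ and $k$. This contradicts (H) if $12c(C_2+2)<c_{\mathrm H}$.
\end{proof}

\end{document}
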